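\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\lev}[1]{\mathrm{lev}_{\leq #1}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\title{\textsf{A short proof that the iterates of minibatch stochastic
gradient descent are bounded}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Tran proved that Stochastic Gradient Descent (SGD) with
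Polyak-type stepsizes has bounded iterates for a class of smooth convex
objectives that includes the coercive ones. We derive their theorem from a
single use of the gradient inequality, at the normalized gradient. The proof
needs no Lipschitz constant and no batch minimizers, and it extends the range
of the stepsize parameter from $m<2$ to $m\leq2$. An example on the real line
shows that this range cannot be enlarged.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a Euclidean space, with inner product $\innp{\cdot,\cdot}$
and norm $\norm{\cdot}$. We are interested in the finite-sum problem
\begin{equation*}
  \min_{x\in X}\ \frac1N\sum_{i=1}^N f_i(x),
\end{equation*}
whose terms $f_i\colon X\to\RR$ are convex, differentiable, and bounded below.
Fix $b\in\{1,\dots,N\}$. A \emph{batch} is a set $B\subseteq\{1,\dots,N\}$
with $b$ elements. For each batch we write $f_B:=\frac1b\sum_{i\in B}f_i$ and
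fix a real lower bound $\underline{\mu_B}$ of $f_B$. Starting from $x_0\in X$,
\emph{Stochastic Gradient Descent} draws batches $B_k$ independently and
uniformly, and iterates
\begin{equation}
  x_{k+1}:=x_k-\gamma_k\nabla f_{B_k}(x_k).\label{SGD}\tag{SGD}
\end{equation}

Building on the stochastic Polyak stepsize of Loizou, Vaswani, Hadj Laradji,
and Lacoste-Julien \cite{Loizou}, the paper \cite{Orvieto} by Orvieto,
Lacoste-Julien, and Loizou studies the rule
\begin{equation}
  \gamma_k:=\lambda_k\min\left\{
  \frac{f_{B_k}(x_k)-\underline{\mu_{B_k}}}{\norm{\nabla f_{B_k}(x_k)}^2},
  \frac{\gamma_{k-1}}{\lambda_{k-1}}\right\}.\label{DecSPS}\tag{DecSPS}
\end{equation}
Here $\gamma_{-1}>0$ and
$\lambda_{-1}=\lambda_0\geq\lambda_1\geq\cdots>0$, and we read the first
quotient as $+\infty$ when the gradient vanishes. The convergence rate in
\cite[Theorem~3]{Orvieto} presupposes bounded iterates, which
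\cite[Proposition~1]{Orvieto} supplies for strongly convex $f_i$ and
$\lambda_k=1/\sqrt{k+1}$.

Bauschke and Tran \cite{BT} replaced strong convexity by the following much
weaker condition, for which we keep their label:
\begin{equation}
  \begin{gathered}
  \text{for every batch $B$, we have $\argmin f_B\neq\varnothing$, and}\\
  \text{$\lev{\xi}f_B\setminus\argmin f_B$ is bounded for every $\xi\in\RR$.}
  \end{gathered}\label{C2}\tag{C2}
\end{equation}
It holds, for instance, when every $f_B$ is coercive. They allow all stepsizes
that satisfy, for some constants $\gamma>0$ and $m\geq0$,
\begin{equation}
  (\forall k\in\NN)\quad 0<\gamma_k\leq\gamma
  \quad\text{and}\quad
  \gamma_k\norm{\nabla f_{B_k}(x_k)}^2
  \leq m\big(f_{B_k}(x_k)-\underline{\mu_{B_k}}\big).\label{step}
\end{equation}
Their main theorem, including the standing assumption made before
\cite[Proposition~3.7]{BT}, reads as follows.

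\begin{fact}[{\cite[Theorem~3.8]{BT}}]\label{f:BT}
Assume that each $f_i$ is convex, $L_i$-smooth, and bounded below, and that
\eqref{C2} holds. If a sequence $(x_k)_{k\in\NN}$ produced by \eqref{SGD}
satisfies \eqref{step} with $m<2$, and $x_k\notin\argmin f_{B_k}$ for all $k$,
then it is bounded.
\end{fact}

The proof in \cite{BT}, which is the only one we know of, has three parts. The
first is a recursion for $\norm{x_k}^2$. The second uses the Lipschitz
constants and a minimizer of each $f_B$ to show that $x_k$ is far from the
origin whenever $x_{k+1}$ is. The third is an induction that matches the
constants of these two estimates.

This note makes two contributions:
\begin{itemize}
\item We replace both estimates by the one-line inequality \eqref{key}. It
proves Fact~\ref{f:BT} without smoothness, without the assumption
$x_k\notin\argmin f_{B_k}$, and for all $m\leq2$ (Theorem~\ref{t:main}).
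\item We show that the conclusion fails for every $m>2$, even for smooth
coercive functions on $\RR$ (Proposition~\ref{p:sharp}).
\end{itemize}

Two ingredients of our proof are borrowed. One is the plan of showing that a
step can increase the norm only if it starts in a fixed bounded set. This plan
underlies \cite{BT} and is familiar from the classical analysis of the
subgradient method \cite[Chapter~2]{Shor}; for related boundedness arguments in
other settings, see \cite[Lemma~D.1]{CN} and \cite{WJ}. The other is testing
convexity in the direction of the normalized gradient, the textbook way to bound
subgradients on compact sets \cite[Theorem~3.16]{Beck}. Our observation is that
this test also bounds the gradient at every norm-increasing step, before
anything is known about where the step starts.

Section~\ref{s:prelim} recalls two standard inequalities.
Section~\ref{s:main} contains the proof and its consequences, and
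Section~\ref{s:sharp} contains the counterexample. Our notation agrees with
that of \cite{BC} and \cite{BT}.

\section{Preliminary results}\label{s:prelim}

The main proof uses only the first of the two facts below. The second is needed
for Corollary~\ref{c:const} and Proposition~\ref{p:sharp}.

\begin{definition}
Let $f\colon X\to\RR$. For $\xi\in\RR$, we put
$\lev{\xi}f:=\{x\in X\mid f(x)\leq\xi\}$. We call $f$ \emph{coercive} if
$f(x)\to\infty$ as $\norm{x}\to\infty$, and \emph{$L$-smooth} if it has an
$L$-Lipschitz gradient.
\end{definition}

\begin{fact}[gradient inequality; {\cite[Proposition~17.7]{BC}}]\label{f:grad}
If $f\colon X\to\RR$ is convex and differentiable, then
\begin{equation*}
  (\forall x,y\in X)\quad f(x)+\innp{\nabla f(x),y}
  \leq f(y)+\innp{\nabla f(x),x}.
\end{equation*}
\end{fact}

\begin{fact}[{\cite[Lemma~2.28]{GG}}]\label{f:self}
If $f\colon X\to\RR$ is convex, bounded below, and $L$-smooth with $L>0$, then
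$\norm{\nabla f(x)}^2\leq2L\big(f(x)-\inf f(X)\big)$ for all $x\in X$.
\end{fact}

\section{Main results}

\subsection{Case \texorpdfstring{$m\leq2$}{m <= 2}}\label{s:main}

The following theorem holds for every sequence of batches, random or not, and
it contains Fact~\ref{f:BT}.

\begin{theorem}\label{t:main}
Assume that each $f_i$ is convex, differentiable, and bounded below, and that
\eqref{C2} holds. Let $\gamma>0$. Then there exists $R\geq0$ such that every
sequence $(x_k)_{k\in\NN}$ produced by \eqref{SGD} and satisfying \eqref{step}
with $m\leq2$ obeys
\begin{equation*}
  (\forall k\in\NN)\quad\norm{x_k}\leq\max\{\norm{x_0},R\}.
\end{equation*}
\end{theorem}

\begin{proof}
The finitely many functions $h_B:=f_B-\underline{\mu_B}\geq0$ are convex and
continuous. Let $G$ be a common upper bound for them on the closed unit ball.
By \eqref{C2}, there is $M\geq0$ such that, for every batch $B$ and every
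$x\notin\argmin f_B$,
\begin{equation}
  h_B(x)\leq G+\tfrac12\gamma G^2\quad\Longrightarrow\quad\norm{x}\leq M.
  \label{M}
\end{equation}

Consider a step with $\norm{x_{k+1}}>\norm{x_k}$, and write $h:=h_{B_k}$ and
$g:=\nabla h(x_k)$. Then $g\neq0$, so $x_k\notin\argmin f_{B_k}$. Expanding
$\norm{x_k-\gamma_kg}^2>\norm{x_k}^2$ gives
$\innp{g,x_k}<\frac12\gamma_k\norm{g}^2$. Hence the gradient inequality with
$y=g/\norm{g}$ yields
\begin{equation}
  h(x_k)+\norm{g}\ \leq\ h\big(g/\norm{g}\big)+\innp{g,x_k}
  \ <\ G+\tfrac12\gamma_k\norm{g}^2.\label{key}
\end{equation}
By \eqref{step}, the last term is at most $h(x_k)$, so $\norm{g}<G$. Putting
this back into \eqref{key} gives $h(x_k)<G+\frac12\gamma G^2$. Thus
$\norm{x_k}\leq M$ by \eqref{M}, and
$\norm{x_{k+1}}\leq\norm{x_k}+\gamma_k\norm{g}\leq M+\gamma G=:R$.

Every step therefore satisfies $\norm{x_{k+1}}\leq\max\{\norm{x_k},R\}$, and the
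claim follows by induction.
\end{proof}

\begin{remark}
The bound $\norm{g}<G$ has a geometric meaning. When $m\leq2$, a step can move
away from the origin only if the tangent function
$y\mapsto h(x_k)+\innp{g,y-x_k}$ is positive at $0$. This affine function lies
below $h$, hence below $G$ on the unit ball, so its slope is less than $G$.
\end{remark}

\begin{remark}
The proof also works for nondifferentiable convex $f_i$, with an arbitrary
subgradient $g\in\partial f_{B_k}(x_k)$ in \eqref{SGD} and \eqref{step}. The
only difference is that $g\neq0$ no longer prevents $x_k$ from being a
minimizer. However, $h(x_k)<h(x_k+tg)<G+\frac12\gamma G^2$ for all small $t>0$,
by the subgradient inequality and continuity. So \eqref{M} applies to $x_k+tg$,
and $t\downarrow0$ gives $\norm{x_k}\leq M$.
\end{remark}

\begin{remark}
For $m<2$, one can also avoid smoothness while keeping the recursion of
\cite[Proposition~3.7]{BT}. With $D:=\max_Bh_B(0)$, that recursion implies
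\begin{equation*}
  \norm{x_{k+1}}^2-\norm{x_k}^2\leq\gamma_k\big(2D-(2-m)h_{B_k}(x_k)\big).
\end{equation*}
A norm-increasing step thus starts at a nonminimizer of $f_{B_k}$ with
$h_{B_k}(x_k)<2D/(2-m)$, and adds at most $2\gamma D$ to the squared norm. This
route gives nothing at $m=2$, whereas the radius $R$ in Theorem~\ref{t:main}
does not depend on $m$.
\end{remark}

We now recover \cite[Corollaries~3.9 and~3.10]{BT}, in each case with the
endpoint included.

\begin{corollary}\label{c:const}
In the setting of Theorem~\ref{t:main}, suppose that each $f_i$ is $L$-smooth,
where $L>0$. If $0<\gamma_k\leq1/L$ for all $k$, then \eqref{SGD} has bounded
iterates.
\end{corollary}

\begin{proof}
Each $f_B$ is $L$-smooth, so Fact~\ref{f:self} gives \eqref{step} with
$\gamma=1/L$ and $m=2$. Apply Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{t:main}, \eqref{SGD} with \eqref{DecSPS} has
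bounded iterates whenever $\lambda_0\leq2$.
\end{corollary}

\begin{proof}
Both entries of the minimum in \eqref{DecSPS} are positive, by induction on
$k$. The second entry gives $\gamma_k\leq\gamma_{k-1}\leq\cdots\leq\gamma_{-1}$,
and the first gives the last inequality of \eqref{step} with $m=\lambda_0$.
Apply Theorem~\ref{t:main} with $\gamma=\gamma_{-1}$.
\end{proof}

\subsection{Case \texorpdfstring{$m>2$}{m > 2}}\label{s:sharp}

The constant $2$ is optimal for the class of stepsizes \eqref{step}. We make no
such claim for the particular rule \eqref{DecSPS}.

\begin{proposition}\label{p:sharp}
Let $m>2$, $X=\RR$, $N=2$, and $b=1$. There exist convex, coercive, $1$-smooth
functions $f_1,f_2\geq0$ and a stepsize rule satisfying \eqref{step}, with lower
bounds $0$ and some $\gamma>0$, such that $|x_k|\to\infty$ almost surely for
every $x_0\neq0$.
\end{proposition}

\begin{proof}
Choose $Q>2$ so large that $\theta:=(1-2/Q)m>2$. For $i\in\{1,2\}$, let $E_i$
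be the union of the intervals $[Q^n,2Q^n]$ over all integers
$n\equiv i\pmod 2$. Let $\varphi_i(t)$ be the Lebesgue measure of
$E_i\cap[0,t]$, and set
\begin{equation*}
  f_i(x):=\int_0^{|x|}\varphi_i(t)\,dt.
\end{equation*}
The function $\varphi_i$ is nondecreasing and $1$-Lipschitz, and it vanishes
only at $0$. Hence $f_i$ is convex, coercive, and $1$-smooth, with minimum value
$0$ and $|f_i'(x)|\leq|x|$.

Given $x\neq0$, take the integer $n$ with $Q^{n+1}\leq|x|<Q^{n+2}$, and let
$j(x)\in\{1,2\}$ have the parity of $n$. For $i=j(x)$, the function $\varphi_i$
is constant on $[2Q^n,|x|]$, with value at least $Q^n$. Therefore
\begin{equation}
  \frac{f_i'(x)}{x}\geq\frac1{Q^2}
  \quad\text{and}\quad
  f_i(x)\geq\big(|x|-2Q^n\big)\varphi_i(|x|)\geq\frac{\theta}{m}\,xf_i'(x).
  \label{ex}
\end{equation}

Write $B_k=\{i_k\}$, and suppose that $x_k\neq0$.
\begin{itemize}
\item If $i_k=j(x_k)$, take $\gamma_k:=\theta x_k/f_{i_k}'(x_k)$. By \eqref{ex},
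this step satisfies \eqref{step} with $\gamma:=\theta Q^2$. Moreover,
$|x_{k+1}|=(\theta-1)|x_k|$.
\item Otherwise, take $\gamma_k:=2^{-k-1}$. By Fact~\ref{f:self}, this step
also satisfies \eqref{step}. Moreover, $|x_{k+1}|\geq(1-2^{-k-1})|x_k|$.
\end{itemize}
In both cases $x_{k+1}\neq0$, so the rule is well defined. If $s_k$ counts the
occurrences of the first case before time $k$, then
\begin{equation*}
  |x_k|\geq c\,(\theta-1)^{s_k}|x_0|,
  \quad\text{where}\quad c:=\prod_{l\in\NN}(1-2^{-l-1})>0.
\end{equation*}
At each step the first case has conditional probability $1/2$ given the past,
so $s_k\to\infty$ almost surely. Since $\theta-1>1$, the result follows.
\end{proof}

\end{document}
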